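# Backup Plan Safety for Constrained Linear Systems: A Stabilizing MPC and a Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks when a vehicle can reach its primary destination while always remaining able to divert, within a fixed time, to $r$ of $m$ alternative destinations. We consider linear dynamics, polyhedral constraints, and destinations that are equilibria. For $r\ge2$, the vehicle starts at rest. The difficulty of a mission is the least scaling of the constraint set that makes it possible. For fixed $r$, we approximate this scaling in polynomial time within the factor $\kappa=r(1+\sigma)/(r+1)$, where $\sigma\ge1$ measures the asymmetry of the constraints about the alternatives. At every scaling above the computed value, a model predictive controller built from convex quadratic programs guarantees both the backups and asymptotic stability. For $r=\sigma=1$, its region of attraction is the largest possible at all but finitely many scalings. In every other case, achieving any fixed factor below $\kappa$ is PSPACE-hard when the state dimension is part of the input.

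## I. Introduction

A twin-engine airliner crossing an ocean must stay within a prescribed flying time of a runway. The classical 60-minute rule reduces this requirement to geometry: draw a circle around each airport and route the flight through overlapping circles. For a general autonomous vehicle, the ability to divert depends on the entire state. A vehicle in motion may be able to reach two landing sites even though no vehicle at rest can reach both. It is therefore unclear how much a rule based on overlapping regions gives away, and whether a better rule exists.

Kim et al. [1] and Tao et al. [2] proposed *backup plan safety* as a generalization of the 60-minute rule. Their model predictive control (MPC) attaches a branch toward every alternative at every possible abort time, which requires $N+N(N-1)m/2$ inputs for a horizon $N$. The branches enter through a weighted cost, and the stability analysis in [2] makes the primary weight dominant. This encourages the vehicle to pass near the alternatives but does not require any of them to remain reachable.

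Other methods impose contingencies as constraints. Contingency MPC maintains a parallel emergency horizon [3]. Deferred-decision trajectory optimization keeps targets reachable for as long as possible, with a target collection that only shrinks [4]. Hamilton–Jacobi reachability has been used to constrain a sampling-based planner [5]. Closest to our setting, Lishkova et al. [6] formulated the $r$-out-of-$m$ requirement and developed filters that enforce it for nonlinear systems. Their stability theorem assumes compatible Lyapunov and barrier inequalities, and gives convergence from states in a certified region of attraction of the selected target. These works do not characterize the long missions that become possible by repeatedly exchanging one backup for another.

Our construction draws on several known ideas: artificial equilibria in MPC [7], sharing a constraint budget between superposed trajectories [8], and graphs of local controllers [9, 10]. The geometric estimate in Lemma 3 is a form of Bohnenblust's inequality, whose sharp asymmetric version is due to Brandenberg and König [11, Theorem 4.1]. Doors are a familiar device in hardness proofs for motion problems [12], and exact linear reachability has its own hardness results [13]. The contribution here is a comparison with *all* backup-safe trajectories, together with a matching computational lower bound.

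For linear systems with polyhedral constraints and equilibrium destinations, starting at rest if $r\ge2$, we prove the following.

1. An MPC with $(r+1)N$ inputs per quadratic program guarantees the backups and asymptotic stability (Theorem 1).
2. Exchanging backups near rest states loses at most the factor $\kappa=r(1+\sigma)/(r+1)$ in the constraint scaling. For $r=\sigma=1$, this factor is one (Theorem 2).
3. If $\kappa>1$, no polynomial-time method achieves a better fixed factor in all dimensions unless P = PSPACE. Below that factor, exponentially long flights can be necessary (Theorem 3).

In this sense, the generalized 60-minute rule is worst-case optimal among efficiently computable rules.

Section II formulates the problem and Section III presents the controller. Section IV analyzes its stability and region of attraction. Section V proves the lower bound, and Section VI works out two examples.

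## II. Backup Plan Safety Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad (x_k,u_k)\in\mathcal Z, \tag{1}$$
where $\mathcal Z$ is a polyhedron. The *rest states* form the subspace $E=\ker(A-\mathrm{Id})$. We are given a primary destination $p^0\in E$, alternative destinations $p^1,\dots,p^m\in E$ called *sites*, a diversion deadline $N$, and an integer $1\le r\le m$. Sites may coincide with one another or with $p^0$.

**Assumption 1.**
(i) If the constraints are ignored, every state can be steered to the origin in $N$ steps.
(ii) Each $(p^i,0)$, $i\ge1$, is interior to $\mathcal Z$.
(iii) If $e\in E$ and $(e,u)\in\mathcal Z$, then $(e,0)\in\mathcal Z$.

Part (iii) follows from (ii) for product constraints $\mathbb X\times\mathbb U$, and also for constraints invariant under translation along $E$.

### A. Diversion Cost

Write $\mathcal Z-(p^i,0)=\{z:H_iz\le\mathbf 1\}$, and let $h_i(z)$ be the maximum of zero and the entries of $H_iz$. For $\rho>0$, the inequality $h_i(x-p^i,u)\le\rho$ says that $(x,u)$ lies in the copy of $\mathcal Z$ scaled by $\rho$ about $(p^i,0)$.

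A *maneuver from* $\xi$ is a solution of $y_{t+1}=Ay_t+Bv_t$ with $y_0=\xi$ and $y_N=0$. Define, by a linear program,
$$g_i(\xi)=\min\Big\{\max_{0\le t<N}h_i(y_t,v_t):\ (y,v)\text{ is a maneuver from }\xi\Big\}. \tag{2}$$
Site $i$ is *available at $x$ at level $\rho$* if $g_i(x-p^i)\le\rho$. At level one, this means that (1) can reach $p^i$ by the deadline. A lower level represents reduced capability after a failure, and a higher level represents enlarged constraints.

### B. Safety Level

A trajectory of the linear dynamics is **$\rho$-covered** if it converges to $p^0$ and, for every $k$, some set $I_k$ of $r$ sites is available at level $\rho$ at both $x_k$ and $x_{k+1}$. Thus a backup is released only when its replacement is available. The trajectory is **$\rho$-safe** if these sets can be chosen so that also
$$h_i(x_k-p^i,u_k)\le\rho\qquad(i\in I_k).$$
For $\rho\le1$, this implies $(x_k,u_k)\in\mathcal Z$. The optimal level is
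$$\rho^*(x_0)=\inf\{\rho:\text{a $\rho$-safe trajectory starts at }x_0\}.$$

Our controller produces safe trajectories. We compare it with all covered trajectories, whose duration and nominal inputs are unrestricted.

### C. Asymmetry

**Assumption 2.** A number $\sigma\ge1$ satisfies $h_i(-z)\le\sigma h_j(z)$ for all sites $i,j$ and all $z$.

Such a number exists whenever $\mathcal Z$ is bounded. For symmetric constraints invariant along $E$, such as norm bounds on velocity and acceleration, we may take $\sigma=1$. Throughout,
$$\kappa=\frac{r(1+\sigma)}{r+1}. \tag{3}$$
In complexity statements, all data are rational and $N$ is written in unary.

## III. Handover-Based MPC Algorithm

The controller has two parameters, $0\le\rho_0<\rho$. For each set $J$ of $r+1$ sites, solve the linear program
$$\omega(J)=\min_{e\in E}\ \max_{i\in J}g_i(e-p^i). \tag{4}$$
The *handover graph at level $\rho_0$* has the sets of $r$ sites as nodes. Nodes $I,I'$ are adjacent if $|I\cup I'|=r+1$ and $\omega(I\cup I')\le\rho_0$. A node is *terminal* if its sites are available at $p^0$ at level $\rho_0$.

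For a node $I$ with target $e^I\in E$, let $P_I(x)$ be the problem
$$
\begin{aligned}
V_I(x)=\min\ &\sum_{t=0}^{N-1}\big(\|y_t\|^2+\|v_t\|^2\big)+\|e-e^I\|^2\\
\text{s.t. }&e\in E,\quad (y,v)\text{ is a maneuver from }x-e,\\
&g_i(e-p^i)\le\beta_i\le\rho_0,\\
&h_i(y_t,v_t)\le\rho-\beta_i\qquad(i\in I,\ 0\le t<N).
\end{aligned}\tag{5}
$$
The state and input norms may be any weighted Euclidean norms. Each constraint on $g_i$ is represented by one further maneuver. Hence (5) is a convex quadratic program with $(r+1)N$ input vectors.

> **Algorithm 1: Handover-Based MPC**
>
> *Offline*
> 1. Run a breadth-first search of the handover graph from all terminal nodes. List the nodes reached in order of discovery.
> 2. For terminal $I$, set $e^I=p^0$. For any other listed $I$, let $e^I$ minimize (4) for the union of $I$ and its parent.
>
> *At time $k$*
>
> 3. Select the first listed $I$ for which $P_I(x_k)$ is feasible.
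> 4. Solve $P_I(x_k)$ and apply $u_k=v_0$.

The vehicle moves toward the current target while holding the sites in $I$. It switches as soon as an earlier node becomes feasible and need not stop to do so. We denote by $\mathcal D(\rho_0,\rho)$ the set of states at which line 3 succeeds.

## IV. Asymptotic Stability and Region of Attraction

We first record the properties of the diversion cost and show that one branch per site certifies all abort times. We then prove stability. Finally, we compare $\mathcal D(\rho_0,\rho)$ with what any controller could achieve. Assumptions 1 and 2 hold throughout this section.

**Lemma 1.** *Each $g_i$ is finite, sublinear, and continuous, and $g_i(-\xi)\le\sigma g_j(\xi)$. For $\xi\in E$, we have $h_i(\xi,0)\le g_i(\xi)$.*

*Proof.* Maneuvers exist from every state and form a vector space. Since $h_i$ is sublinear, $g_i$ is finite and sublinear, hence continuous. Negating an optimal maneuver for $g_j(\xi)$ gives the asymmetry bound.

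If $\xi\in E$ and $h_i(\xi,v)<\lambda$, then $(p^i+\xi/\lambda,v/\lambda)\in\mathcal Z$. Assumption 1(iii) gives $h_i(\xi,0)\le\lambda$. Apply this to the first step of an optimal maneuver. ∎

**Lemma 2.** *Let $e\in E$, and let a maneuver satisfy $g_i(e-p^i)+h_i(y_t,v_t)\le\rho$ for all $t<N$. Then site $i$ is available at level $\rho$ at each state $e+y_t$, $0\le t\le N$. Moreover, $h_i(e+y_t-p^i,v_t)\le\rho$ for $t<N$.*

*Proof.* The tail of the maneuver, padded with zeros, is a maneuver from $y_t$. Thus $g_i(y_t)\le\rho-g_i(e-p^i)$, and sublinearity proves availability. The second claim follows from sublinearity of $h_i$ and the last part of Lemma 1. ∎

**Theorem 1.** *Suppose that a terminal node exists. Under Algorithm 1, the set $\mathcal D(\rho_0,\rho)$ is invariant and contains a neighborhood of $p^0$. Every closed-loop trajectory starting in it is $\rho$-safe, and $p^0$ is asymptotically stable with this region of attraction.*

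The proof establishes (I) feasibility and safety, (II) convergence, and (III) Lyapunov stability.

*Proof.* Choose a maneuver from each $\xi$, depending linearly on $\xi$. For some $C>0$, its running cost is at most $C^2\|\xi\|^2$ and all its values of $h_i$ are at most $C\|\xi\|$. Hence, whenever the sites of $I$ are available at $e\in E$ at level $\rho_0$,
$$C\|x-e\|\le\rho-\rho_0\ \Longrightarrow\ P_I(x)\text{ is feasible and }V_I(x)\le C^2\|x-e\|^2+\|e-e^I\|^2. \tag{6}$$

(I) Let $I$ be selected at time $k$, with optimal rest state $e_k$. Keep $e_k$ and the $\beta_i$, delete the first step of the maneuver, and append zero. The result is feasible for $P_I(x_{k+1})$, and
$$V_I(x_{k+1})\le V_I(x_k)-\|x_k-e_k\|^2. \tag{7}$$
This proves invariance. Lemma 2 gives the safety inequalities with $I_k=I$.

(II) By (I), the selected node never moves later in the list, so it eventually equals a fixed $I$. By (7), $a_k=\|x_k-e_k\|$ tends to zero and $d_k=\|e_k-e^I\|$ is bounded. Choose $\lambda\in(0,1)$ so small that
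$$\theta=C^2\lambda^2+(1-\lambda)^2<1,\qquad C\lambda\sup_kd_k<\rho-\rho_0.$$
By convexity, the sites of $I$ are available at level $\rho_0$ at $(1-\lambda)e_k+\lambda e^I$. For large $k$, applying (6) to this point gives
$$d_k^2\le V_I(x_k)\le C^2(a_k+\lambda d_k)^2+(1-\lambda)^2d_k^2.$$
Therefore $\limsup d_k^2\le\theta\limsup d_k^2$, and $x_k\to e^I$.

If $I$ were not terminal, the sites of its parent would be available at $e^I$ at level $\rho_0$. By (6), the parent's problem would eventually be feasible, contradicting line 3. Thus $e^I=p^0$.

(III) If $C\|x_0-p^0\|\le\rho-\rho_0$, the first listed node $I$ is feasible by (6) and remains selected forever. Then
$$\tfrac12\|x_k-p^0\|^2\le V_I(x_k)\le V_I(x_0)\le C^2\|x_0-p^0\|^2.\qquad∎$$

**Remark 1.** After initialization, the proof still applies if line 3 examines only the first listed node, the previously selected node, and its parent.

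The next lemma replaces an exchange of backups in motion by an exchange at rest.

**Lemma 3.** *If a set $J$ of $r+1$ sites is available at some state at level $\rho_1$, then $\omega(J)\le\kappa\rho_1$.*

*Proof.* Let $x$ be that state and let $e\in E$ be the centroid of the sites. For $i\in J$,
$$e-p^i=\frac1{r+1}\sum_{j\in J\setminus\{i\}}\big[(x-p^i)-(x-p^j)\big].$$
By Lemma 1, $g_i$ is at most $(1+\sigma)\rho_1$ on each of the $r$ brackets. ∎

Let $\hat\rho(x_0)$ be the least $\rho_0$ for which the sites of some listed node are available at $x_0$ at level $\rho_0$.

**Theorem 2.** *Suppose that $r=1$ or $x_0\in E$.*

*(a) If a $\rho_1$-covered trajectory starts at $x_0$, then $\hat\rho(x_0)\le\kappa\rho_1$. If $\hat\rho(x_0)\le\rho_0<\rho$, then $x_0\in\mathcal D(\rho_0,\rho)$. Consequently,*
$$\rho^*(x_0)\le\hat\rho(x_0)\le\kappa\rho^*(x_0). \tag{8}$$
*For fixed $r$, the value $\hat\rho(x_0)$ is computable in polynomial time.*

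*(b) For every $\rho>\hat\rho=\hat\rho(x_0)$, some $\rho$-safe trajectory from $x_0$ reaches $p^0$ within $N(1+Km^r)$ steps, where $K=\lceil\sigma(1+\sigma)\rho/(\rho-\hat\rho)\rceil$.*

*(c) Let $r=\sigma=1$. For all but finitely many $\rho>0$, and for $\rho_0<\rho$ sufficiently close to $\rho$, the set $\mathcal D(\rho_0,\rho)$ consists of exactly those states from which a $\rho$-covered trajectory exists.*

*Proof.* (a) All sites in $I_k\cup I_{k+1}$ are available at $x_{k+1}$. Transform $I_k$ into $I_{k+1}$ by exchanging one site at a time. By Lemma 3, every exchange is an edge at level $\kappa\rho_1$. Some set occurs as $I_k$ infinitely often, and it is terminal because $x_k\to p^0$ and the $g_i$ are continuous. Hence $I_0$ is listed. Since $\kappa\ge1$, we obtain $\hat\rho(x_0)\le\kappa\rho_1$.

Now let $I$ be a listed node whose sites are available at $x_0$ at level $\rho_0$. If $x_0\in E$, then $P_I(x_0)$ is feasible with $e=x_0$ and the zero maneuver. If $I=\{i\}$, it is feasible with $e=p^i$ and $\beta_i=0$. Together with Theorem 1, this proves (8).

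The value $\hat\rho$ is one of the numbers $\omega(J)$, $g_i(p^0-p^i)$, and $g_i(x_0-p^i)$. These require $O(m^{r+1})$ linear programs, and each candidate is checked by graph search.

(b) Suppose the sites of $I$ are available at level $\hat\rho$ at two rest states $e,e'$. For $j\in I$, Lemma 1 gives $g_j(e'-e)\le(1+\sigma)\hat\rho$. Negation yields a maneuver from $e-e'$ on which every $h_i$ is at most $\sigma(1+\sigma)\hat\rho$.

Scale this maneuver by $1/K$ and fly it $K$ times, stopping at equally spaced points between $e$ and $e'$. By convexity and Lemma 2, every step is safe at level $\rho$. Repeat along the path from the initial node to a terminal node, which has at most $m^r$ nodes. If $x_0\notin E$, first divert to the initially available site in $N$ steps.

(c) Exclude the values $\omega(J)$ and $g_i(p^0-p^i)$. For any other $\rho$, the graphs and terminal nodes at levels $\rho$ and $\rho_0$ agree when $\rho_0$ is close enough to $\rho$. Since $\kappa=1$, the argument in (a) shows that the initial node $\{i\}$ of a $\rho$-covered trajectory is listed. Its problem is feasible with $e=p^i$ and $\beta_i=0$. The reverse inclusion is Theorem 1. ∎

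**Remark 2.** If $\mathcal Z$ is invariant along $E$, extra time can replace extra capability. Splitting a rest-to-rest move into $j$ equal moves divides its level by $j$. Thus, in the setting of Theorem 2, a $1$-covered trajectory with deadline $N$ implies that Algorithm 1 succeeds with deadline $jN$, $\rho_0=\kappa/j$, and $\rho=1$, for any integer $j>\kappa$. When $\sigma=1$, doubling the deadline suffices for every $r$.

## V. Optimality of the Approximation Factor

Algorithm 1 ignores exchanges that are possible only in motion. We now show that exploiting them, even for a small fixed improvement, is intractable.

**Theorem 3.** *Fix $r\ge1$ and a rational $\sigma\ge1$ with $\kappa>1$, and fix $\gamma\in(1,\kappa)$. For instances satisfying Assumptions 1 and 2 with $x_0\in E$, it is PSPACE-hard to distinguish between the following cases:*

- *YES: a $1$-safe trajectory starts at $x_0$.*
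- *NO: no $\gamma$-covered trajectory starts at $x_0$.*

*Moreover, there are YES instances of size polynomial in $n$ in which every $\gamma$-covered trajectory from $x_0$ satisfies $\|x_k-p^0\|_\infty\ge1$ for its first $2^{\Omega(n)}$ steps.*

We outline the argument first. The vehicle is an integrator whose state stores its recent positions. Sites are arranged along corridors interrupted by doors. Crossing a door requires a level close to $\kappa$, unless the vehicle visited specified places at specified earlier times, in which case a level close to one suffices. These conditions force the vehicle to carry out a computation.

Fix an integer $\Lambda\ge10r\sigma$ so large that
$$\rho:=\gamma(1+\sigma/\Lambda)<\kappa(1-2\sigma/\Lambda). \tag{9}$$
Since $\rho<1+\sigma$, we have $2\rho<\Lambda$ and $4r\rho+2<\Lambda$. We prove the theorem with levels $1+\sigma/\Lambda$ and $\rho$, and rescale at the end.

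### A. Corridor Graph

We use the standard tableau form of linear-space computation [14]. There are a fixed finite alphabet $\Sigma$, a symbol $\top\in\Sigma$, and a map $F:\Sigma^3\to\Sigma$ for which the following problem is PSPACE-hard. Given $n\ge2$ and $b_{-n-1},\dots,b_{-1}$, define
$$\tau^t=(b_{t-n-1},b_{t-n},b_{t-n+1}),\qquad b_t=F(\tau^t)\quad(t\ge0). \tag{10}$$
The task is to distinguish *acceptance*, where $b_t=\top$ for all large $t$, from *rejection*, where $\top$ never occurs.

To obtain (10), take a deterministic machine for a PSPACE-complete language that works within its padded input. Concatenate its configurations, each of length $n$ including a separator. Let $\top$ mark acceptance, and let $F$ return $\top$ whenever an argument is $\top$. One occurrence at $t$ then causes occurrences at $t+n-1$, $t+n$, and $t+n+1$, and hence at all sufficiently large indices.

Set
$$M=(n+2)\Lambda,\qquad \ell=12\Lambda,\qquad P=2r\ell,\qquad N=MP.$$
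Build a graph with one hub for each residue $j$ modulo $M$. For every $\tau=(\tau_{-1},\tau_0,\tau_1)\in\Sigma^3$, join hub $j$ to hub $j+1$ by a new path of $\ell$ edges, called *corridor $(j,\tau)$*. Add a *start corridor* of length $\ell$ from a new vertex $o$ to hub $0$. Write $d$ for graph distance.

In each corridor, the vertex at position $6\Lambda$ is the *center*, and those at positions $3\Lambda$ and $9\Lambda$ are *doors*. The vertices strictly between the doors form its *room*. The start corridor has only the second door, and its room consists of all vertices before that door.

A *signal* is one of the following sets of corridors:

- $S_0$ contains only the start corridor.
- $S(j,b)$ contains every corridor $(j,\tau)$ with $F(\tau)=b$. It also contains the start corridor if $b_t=b$ for some $t\in[-n-1,-1]$ with $t\equiv j\pmod M$.

A *test* is a pair $(S,D)$ consisting of a signal and a delay. The start door has the single test $(S_0,P/4)$. Each door of corridor $(j,\tau)$ has the three tests
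$$\big(S(j-n+\nu,\tau_\nu),\ (n-\nu\mp\tfrac14)P\big),\qquad \nu\in\{-1,0,1\}, \tag{11}$$
with the minus sign at the first door and the plus sign at the second. All delays are integers with $1\le D<(n+2)P$.

### B. Control System

Place $r$ sites on every vertex, and let $\psi(a)=\min\{1,\max\{0,2-a/\Lambda\}\}$. The position $q$ of a site on vertex $v$ has the following coordinates.

| Coordinate | Indexed by | Value |
|---|---|---|
| $a_w$ | vertices $w$ | $d(v,w)$ |
| $\phi_S$ | signals $S$ | $\psi$ of the distance from $v$ to the nearest center in $S$, or $0$ if $S$ is empty |
| $s_\delta$ | doors $\delta$ | $0$ at $\delta$, $+\psi(d(v,\delta))$ in the room of $\delta$, and $-\psi(d(v,\delta))$ elsewhere |
| $c_{\delta,i}$ | doors $\delta$ and $1\le i\le r$ | $1$ for the $i$th site on $\delta$, and $0$ for every other site |

We regard these coordinates as linear functionals on position space and put $c_{\delta,0}=-\sum_{i=1}^rc_{\delta,i}$.

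The dynamics are $q_{k+1}=q_k+u_k$, with state $x_k=(q_k,\dots,q_{k-N+1})$. Rest states are constant histories, and each site is identified with the constant history at its position. The only way to reach a site in $N$ steps is to jump to its position in the first step and then apply zero input. The vehicle starts at rest at $o$. Its primary destination is the rest state at the center of corridor $(0,(\top,\top,\top))$.

With each test $(S,D)$, associate the linear functional
$$f(x_k)=\phi_S(q_{k-D})-\frac1N\sum_{l=0}^{N-1}\phi_S(q_{k-l}). \tag{12}$$
Define $\mathcal Z$ by
$$|a_w(u)|\le1,\qquad \Lambda|\phi_S(u)|\le1 \tag{13}$$
for all $w$ and $S$, together with
$$-\sigma\le(1+\sigma)c_{\delta,i}(u)-(\kappa-1)f(x)\le1\qquad(0\le i\le r), \tag{14}$$
$$-\sigma\le\pm(1+\sigma)s_\delta(u)-\tfrac{\sigma-1}{2}f(x)\le1 \tag{15}$$
for every door $\delta$ and each of its tests $f$.

Every $f$ vanishes on rest states, so $\mathcal Z$ is invariant along $E$ and Assumption 1 holds. Each constraint confines a linear functional to $[-1,1]$ or $[-\sigma,1]$, so Assumption 2 holds. Changing the level multiplies all the bounds by that level. The instance can be constructed in time polynomial in $n$.

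### C. Accepting Computations

**Lemma 4.** *If (10) accepts, a $(1+\sigma/\Lambda)$-safe trajectory exists.*

*Proof.* Move a point along the graph at $1/(2r)$ of an edge per step, so that a corridor takes $P$ steps. Start at $o$ and wait $nP$ steps at the center of the start corridor. Then traverse the corridors $(t\bmod M,\tau^t)$ for $t=0,1,\dots$, stopping permanently at the primary destination.

To define $q_k$, interpolate $a_w$, $\phi_S$, and $s_\delta$ linearly along edges. When the point is at distance $a$ from door $\delta$, set
$$c_{\delta,i}=\frac{\min\{1,\max\{0,2-2a\}\}}{r+1}\qquad(1\le i\le r).$$
Let $I_k$ be the sites on a vertex within distance $1/2$ of the point at both times $k$ and $k+1$. We must check the nominal steps, the jumps to these sites, and the zero-input steps after a jump. All of them satisfy (13).

*Range of the tests.* All values of $\phi_S$ lie in $[0,1]$, so $f\le1$. Until arrival, any window of $N$ steps contains at most $(n+2)P$ steps with $\phi_S>0$: at most $P$ in ring corridors and at most $(n+1)P$ in the start corridor. The average in (12) is therefore at most $1/\Lambda$.

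Suppose the last $t$ positions all equal a position at which $\phi_S=\alpha$, because of a diversion or final arrival. The average is then at most $1/\Lambda+\alpha\min\{1,t/N\}$. For $t\le D$, this is at most $2/\Lambda$. For $t>D$, the delayed term in (12) equals $\alpha$. In all cases,
$$-2/\Lambda\le f\le1. \tag{16}$$

*Steps away from a door.* If the point is farther than one edge from $\delta$, the nominal step and the jumps have $c_{\delta,i}(u)=0$ and $|s_\delta(u)|\le1/\Lambda$. The same holds for every zero-input step. By (16) and $\Lambda\ge10\sigma$, these steps satisfy (14) and (15) for $\delta$.

*Steps near a door.* There is a time $k_0$ such that, at time $k_0+tP$, the point is at the center of the $t$th traversed ring corridor for $t\ge0$, and at the start center for $-n-1\le t\le-1$. The doors of the $t$th corridor are passed at times $k_0+tP\mp P/4$. The start door is passed at time $k_0-P+P/4$.

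By (10) and (11), whenever the point is within one edge of $\delta$, each test of $\delta$ refers to a time when the point was within one edge of a center in its signal. Hence $1-1/\Lambda\le f\le1$.

At these times, the nominal step and the jumps satisfy
$$-\frac1{r+1}\le c_{\delta,i}(u)\le\frac r{r+1}\quad(0\le i\le r),\qquad |s_\delta(u)|\le\frac12. \tag{17}$$
The bound on $s_\delta$ holds because its slope is at most one. For $c_{\delta,i}$, there are three cases.

- A nominal step changes each coordinate with $i\ge1$ by at most $1/(r(r+1))$.
- A jump to a site outside $\delta$ changes all these coordinates by a common amount in $[-1/(r+1),0]$.
- A jump to a site on $\delta$ starts with all these coordinates equal to $1/(r+1)$.

For $f=1$, conditions (17) are exactly (14) and (15). Lowering $f$ by at most $1/\Lambda$ raises their middle expressions by at most $\sigma/\Lambda$. ∎

### D. Rejecting Computations

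Consider any $\rho$-covered trajectory, and let $\mathcal A_k$ be the set of all sites available at $x_k$ at level $\rho$. Then $|\mathcal A_{k-1}\cap\mathcal A_k|\ge r$. Applying (13) to the jumps gives two facts.

- **(F1)** Any two sites in $\mathcal A_k$ are within graph distance $2\rho<\Lambda$.
- **(F2)** The value $\phi_S(q_k)$ is within $\rho/\Lambda$ of its value at any site in $\mathcal A_k$. In particular, $\phi_S(q_k)\ge-\rho/\Lambda$.

Also, $\phi_S(q_k)=0$ for $k\le0$.

**Lemma 5.** *Suppose $k\ge1$ and $\mathcal A_k$ meets a room that $\mathcal A_{k-1}$ does not meet. Then that room has a door $\delta$ with the following property. For each of its tests $(S,D)$, we have $k>D$, and every site of $\mathcal A_{k-D}$ lies in the room of a corridor in $S$.*

*Proof.* Choose a site of $\mathcal A_k$ in the room, and choose $r$ sites in $\mathcal A_{k-1}\cap\mathcal A_k$. The latter are outside the room. By (F1), all these sites are within distance $\Lambda$ of one door $\delta$ of the room. The site inside has $s_\delta=1$. Let $f$ be the value at $x_k$ of any test of $\delta$.

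If one of the $r$ outside sites is not on $\delta$, it has $s_\delta=-1$. Apply (15) with opposite signs to the jumps to this site and to the inside site, and average. This gives
$$\rho\ge1+\sigma-\tfrac{\sigma-1}2f.$$

Otherwise, the outside sites are exactly the $r$ sites on $\delta$. Let $u^1,\dots,u^r$ be the jumps to them, and let $u^0$ be the jump to the inside site. Since $\sum_{i=0}^rc_{\delta,i}=0$, we have $\sum_{i=0}^rc_{\delta,i}(u^i)=r$. Averaging (14) gives
$$\rho\ge\kappa-(\kappa-1)f.$$

In either case, $f\le2\kappa/\Lambda$ would contradict (9). By (12) and (F2),
$$\phi_S(q_{k-D})>\frac{2\kappa-\rho}{\Lambda}>\frac\rho\Lambda.$$
Thus $k>D$, and $\phi_S$ is positive at every site of $\mathcal A_{k-D}$. Such sites lie in rooms of corridors in $S$. ∎

Next we track how far the vehicle has traveled around the ring. Give the vertex at position $a$ in corridor $(j,\tau)$ the height $j+a/\ell$ modulo $M$, using $j=-1$ for the start corridor. By (F1) and the overlap of successive sets, these heights lift inductively to real numbers with three properties:

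- The sites on $o$ have height $-1$ at time zero.
- Heights within $\mathcal A_k$ differ by at most $2\rho/\ell$.
- A site in $\mathcal A_{k-1}\cap\mathcal A_k$ has the same height at both times.

The *index* of an available site in a room is the floor of its real height. Call the site *correct* if it is in the start room with index $-1$, or in room $(j,\tau)$ with index $t\ge0$ and $\tau=\tau^t$.

**Lemma 6.** *At every time, every available site in a room is correct.*

*Proof.* This holds at time zero by (F1). Let $k$ be the first time at which it fails, for a site with index $t$. No site of $\mathcal A_{k-1}$ lies in the same room, since it would have the same index and also be incorrect. Lemma 5 therefore applies.

For each test $(S,D)$ of the resulting door, we obtain a correct site at time $k-D$ in a room of $S$. Its index $t'$ satisfies
$$|t-t'|\le(D+1)\frac{2\rho}{\ell}+1\le4r\rho(n+2)+1<M. \tag{18}$$

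If the room entered is the start room, then $S=S_0$ and $t'=-1$. Since $t\equiv-1\pmod M$, (18) gives $t=-1$, a contradiction.

Suppose instead that it is room $(j,\tau)$, so $t\equiv j\pmod M$. For each $\nu$, the definition of $S(j-n+\nu,\tau_\nu)$ supplies an integer $t''\ge-n-1$ such that
$$b_{t''}=\tau_\nu,\qquad t''\equiv t-n+\nu\pmod M,\qquad |t''-t'|\le n.$$
Indeed, take $t''=t'$ if the earlier site is in a ring room, and take the matching index of the initial word if it is in the start room. By (18),
$$|t''-(t-n+\nu)|\le(4r\rho+2)(n+2)<M.$$
Hence $t''=t-n+\nu$. The case $\nu=-1$ gives $t\ge0$, and the three cases together give $\tau=\tau^t$. The site is correct, again a contradiction. ∎

*Proof of Theorem 3.* Acceptance is handled by Lemma 4. Conversely, a $\rho$-covered trajectory has a first time $k$ with $\|x_k-p^0\|_\infty<1$. By (13), every site of $\mathcal A_k$ is then within distance $\rho+1<\Lambda$ of the destination, and so lies in its room. Lemma 6 gives $\tau^t=(\top,\top,\top)$ for the corresponding index $t$. Thus no $\rho$-covered trajectory exists under rejection.

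Multiplying $\mathcal Z$ by $1+\sigma/\Lambda$ changes the two levels to $1$ and $\gamma$, which proves hardness.

For the last assertion, apply the construction to a binary counter that accepts after $2^{\Omega(n)}$ steps. The index $t$ above is then exponentially large, while the largest height grows by less than one per step. ∎

**Corollary 1.** *Fix a rational $\sigma\ge1$, and consider instances satisfying Assumptions 1 and 2 that start at rest. Unless P = PSPACE, the best polynomial-time approximation factor for $\rho^*$ is $r(1+\sigma)/(r+1)$ for each fixed $r$. It is $1+\sigma$ when $r$ is part of the input.*

*Proof.* The first claim combines Theorems 2 and 3. Since $\kappa\to1+\sigma$ as $r\to\infty$, only the algorithm for variable $r$ remains.

Use $x_0,p^0,p^1,\dots,p^m$ as nodes. Join two nodes if they share $r$ available sites at level $\rho_0$, and return the least $\rho_0$ that connects $x_0$ to $p^0$. This requires $O(m^2)$ linear programs. The construction in Theorem 2(b) turns a connecting path into a safe trajectory at every higher level.

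Conversely, given a $\rho_1$-covered trajectory, choose $j_k\in I_k$. If sites $i,j$ are available at the same state at level $\rho_1$, Lemma 1 gives $g_i(p^j-p^i)\le(1+\sigma)\rho_1$. Hence $x_0,p^{j_0},\dots,p^{j_k},p^0$ is a walk at level $(1+\sigma)\rho_1$ whenever $I_k$ occurs infinitely often. ∎

## VI. Illustrative Examples

### A. The 60-Minute Rule for a Double Integrator

Consider $q_{k+1}=q_k+\Delta w_k$ and $w_{k+1}=w_k+u_k$, the UAV model of [2] with sampling time $\Delta$. Impose symmetric bounds $\|u\|\le\bar u$ and $\|w\|\le\bar w$ in a common polyhedral norm, so that $\sigma=1$. The longest rest-to-rest displacement in $N$ steps is
$$R=\Delta\sum_{t=0}^{N-1}\min\{\bar ut,\ \bar u(N-t),\ \bar w\}.$$
Each summand bounds the speed at time $t$, and a straight flight attains all these bounds.

For $r=1$ and $N\ge2$, we get $\omega(\{i,j\})=\|p^i-p^j\|/(2R)$. By Theorem 2, the optimal level between two sites is the smallest possible longest hop in a chain of sites joining them, divided by $2R$. Drawing balls around the sites gives the exact value, and no use of momentum improves it.

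### B. Identical Axes and Arbitrary Redundancy

Some common models incur no loss even for $r\ge2$.

**Proposition 1.** *Let Assumption 1 hold with $A=A_0\otimes\mathrm{Id}$ and $B=B_0\otimes\mathrm{Id}$, where $B_0$ has one column and $\ker(A_0-\mathrm{Id})$ is spanned by a vector $a\ne0$. Suppose the only constraint is $\|u\|\le1$ in a polyhedral norm. Then $\hat\rho(x_0)=\rho^*(x_0)$ for every $r$ and every $x_0\in E$.*

*Proof.* All $g_i$ equal one function $g$. Scale $a$ so that its diversion cost in the single-input system with $|u|\le1$ is one. Then $g(a\otimes w)\le\|w\|$. Linear programming duality gives a row vector $\mu$ with
$$\mu a=1,\qquad \sum_{t=0}^{N-1}|\mu A_0^tB_0|\le1.$$
Put $Lx=(\mu A_0^N\otimes\mathrm{Id})x$ and $\Pi x=a\otimes Lx$. Every maneuver from $x$ satisfies $Lx=-\sum_t(\mu A_0^{N-1-t}B_0)v_t$, so $g(\Pi x)\le\|Lx\|\le g(x)$.

Since $\Pi$ projects onto $E$, it follows that $g(\Pi x-p^i)\le g(x-p^i)$ for all sites. Lemma 3, and hence (8), holds with one in place of $\kappa$. ∎

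## VII. Conclusion

For linear systems with polyhedral constraints, backup plan safety can be enforced as a hard requirement together with asymptotic stability. Starting at rest, or from any state when $r=1$, a graph of rest-state handovers approximates the optimal safety level within $r(1+\sigma)/(r+1)$. Whenever this factor exceeds one, improving it is PSPACE-hard.

The guarantees concern feasibility and stability. They do not address flight-cost optimality, disturbances, or nonconvex obstacles. The lower bound uses growing state dimension and joint state-input constraints, so particular vehicle classes can admit better factors, as Proposition 1 shows.
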